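# On the Escape Times of Centralized, Diffusion and Consensus Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Wu, Yuan and Sayed compared centralized, diffusion and consensus learning near a local minimum by expanding the excess risk over $O(1/\mu)$ iterations, where $\mu$ is the step size. Their expansion separates the strategies only when the batch size $B$ is at least of order $1/\mu$. It also requires nearly equal local Hessians, and it covers a period in which escape is exponentially unlikely. This paper carries the comparison to the escape itself and obtains three results. First, the mean escape time of a decentralized strategy is the centralized one multiplied by $\exp(-B[\mathrm{Tr}(\Gamma S)+o(1)])$. Here $\Gamma$ is an explicit function of the combination matrix, and $S$ is an explicit integral along the cheapest escape route. The formula holds uniformly over all $B\ge1$, for the exact mini-batch noise and for arbitrary heterogeneity. Second, the comparison between diffusion and consensus is independent of the graph. Third, the short-term excess risk does not determine which strategy escapes first. We exhibit networks with identical short-term coefficients and opposite orders of escape.

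## I. Introduction and related works

In distributed learning, $K$ agents minimize the average of their local risks. They may pool their gradients at a server, or communicate over a graph through the consensus [2] or diffusion [3] strategy. For a nonconvex risk, this choice affects how long training remains near a given local minimum.

Cao, Wu, Yuan and Sayed [1] studied this effect through the mean excess risk $\mathrm{ER}_n$ after $n$ iterations, which they call the escaping efficiency. Suppose that $n=O(1/\mu)$, that $1/B=O(\mu^{\varkappa})$ for some $\varkappa\ge0$, and that the local Hessians at the minimizer are nearly equal. Their main theorem states that, for each strategy $a\in\{cen,dif,con\}$,
$$\mathrm{ER}_{n,a}=\frac{\mu}{B}e(n)+\mu^2f_a(n)+o(\mu^2)+o(\mu^{1+\varkappa}),\qquad 0=f_{cen}\le f_{dif}\le f_{con}.\tag{1}$$
The coefficients depend on the data only through gradients, Hessians and noise covariances at the minimizer. They infer that consensus escapes faster than diffusion, and diffusion faster than the centralized method.

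The right-hand side of (1) tends to zero with $\mu$, while the barrier around the minimum stays fixed. Moreover, for $\varkappa<1$ the remainder is larger than the term that distinguishes the strategies. We therefore compare the times at which the strategies actually leave the basin, and we do so for every batch size.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\dagger$ for the pseudo-inverse, and $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/K$. Matrices of size $K$ act blockwise on stacked vectors. The losses and the graph are fixed, and $\mu\to0$. The positive constants $c,C$ may change from line to line. These constants and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $B$ and in the starting points.

### A. Related works

Escaping efficiency was introduced for a single agent in [4], and the analysis of [1] was extended to adversarial training in [5]. For strongly convex risks, Versini, Mangold and Dieuleveut [6] expanded the stationary bias and variance of diffusion without assuming similar Hessians. The matrix $\Gamma$ below already appears in [1] and [6]. The works [7], [8] interpret disagreement among agents as a sharpness penalty. These results do not determine escape times.

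Exit times on the logarithmic scale are the subject of Freidlin–Wentzell theory [9], [10]. Azizian, Iutzeler, Malick and Mertikopoulos [11] developed it for single-agent stochastic gradient descent, and we use the same Hamiltonian and action. Such estimates leave a factor $e^{o(1/\mu)}$ undetermined, and for fixed $B$ the entire effect of the network lies within this factor. Sharp prefactors are known for reversible diffusion processes [12]. They were derived formally for irreversible ones in [13], and proved for a class of these in [14]. Our iterates form a discrete-time chain with finitely supported, state-dependent noise and fast disagreement variables, which these results do not cover.

In physics, the first-order change of an escape exponent is computed by integrating the perturbation along the optimal path [15], [16]. Our formula has this form. The proof draws on the entropy method for conditioned laws [17], [18] and on semiconcavity of value functions [19]. It also uses the idea of binding two processes by a feedback that is paid for through a change of measure [20]. Here the feedback replaces training samples, since the noise has no density.

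### B. Contribution

(1) We determine the ratios of the mean escape times of the three strategies (Theorem III.9). There is no restriction on the batch size and no bound on the disagreement between Hessians. The escape route need not be nondegenerate, and the quasi-potential need not be smooth. If several equally cheap routes give different values, we obtain two-sided bounds.

(2) For fixed $B$, we find the law of the escape time and the counterpart of (1) on the exponentially long time scale of escape (Corollary III.10).

(3) We show that the comparison of diffusion with consensus does not depend on the graph. We also show that the order of escape inferred from (1) can be reversed, by factors exponential in $B$ (Section IV).

Escape depends on the whole basin, so we need conditions on the basin that the local expansion (1) does not need. Our examples are consistent with (1). They refute the inference from (1) to the speed of escape.

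## II. Problem statement

### A. Empirical risk minimization

Agent $k$ holds a finite data set $\mathcal X_k$ and a loss $Q_k(w;x)$, with $w\in\mathbb R^M$. Its risk $J_k(w)$ is the average of $Q_k(w;x)$ over $\mathcal X_k$. The global risk is $J=\frac1K\sum_kJ_k$, and $w^\star$ is a local minimizer of $J$.

### B. Stochastic gradient algorithms

At iteration $n\ge1$, agent $k$ draws $x^1_{k,n},\dots,x^B_{k,n}$ uniformly from $\mathcal X_k$. All draws are independent. Let
$$g_{k,n}=\frac1B\sum_{i=1}^B\nabla Q_k(w_{k,n-1};x^i_{k,n}).$$
After stacking the agents, each strategy takes the form
$$W_n=AW_{n-1}-\mu A_2g_n.\tag{2}$$
Consensus has $A_2=I$ and diffusion has $A_2=A$, where $A$ is the combination matrix. In the centralized method, both matrices equal $\mathbf 1\mathbf 1^{\mathsf T}/K$. To each strategy we attach $\Gamma=(I-A)^\dagger A_2$, so that
$$\Gamma_{cen}=0,\qquad \Gamma_{dif}=(I-A)^\dagger A,\qquad \Gamma_{con}=(I-A)^\dagger.\tag{3}$$

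### C. Escape from a local minimum

Let $\Omega$ be the basin of attraction of $w^\star$ under the flow $\dot w=-\nabla J(w)$.

**Definition II.1 (Escape time).** The escape time and the stopped escaping efficiency are
$$\tau=\min\{n:\ w_{k,n}\notin\Omega\text{ for some }k\},\qquad \overline{\mathrm{ER}}_n=\frac1K\sum_k\mathbb EJ(w_{k,n\wedge\tau})-J(w^\star).$$

Without stopping, the second quantity is the $\mathrm{ER}_n$ of [1]. Stopping removes the influence of the landscape beyond the basin.

## III. Escape times of multi-agent learning

### A. Modeling conditions

**Assumption III.1 (Graph).** The matrix $A$ is symmetric and doubly stochastic. Its graph is connected and has a self-loop.

All eigenvalues of $A$, apart from the simple eigenvalue $1$, then lie in $(-1,1)$.

**Assumption III.2 (Starting points).** Every agent satisfies $|w_{k,0}-w^\star|\le\sqrt\mu$.

**Assumption III.3 (Landscape).** The losses are $C^3$ in $w$, the basin $\Omega$ is bounded, and $\nabla^2J$ is nonsingular at every critical point in $\overline\Omega$.

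**Assumption III.4 (Noise in every direction).** For each $w\in\overline\Omega$ and each unit vector $e$, there are samples $x_k\in\mathcal X_k$ with $e\cdot\sum_k\nabla Q_k(w;x_k)>0$.

By compactness, this last condition persists on the closure of a bounded, connected, open neighborhood $\mathcal N$ of $\overline\Omega$. We fix such a neighborhood.

### B. Gradient noise and escape routes

The noise enters through
$$\Lambda_k(w,p)=\log\frac1{|\mathcal X_k|}\sum_{x\in\mathcal X_k}e^{-p\cdot\nabla Q_k(w;x)},\qquad \mathcal H=\frac1K\sum_k\Lambda_k,\qquad \mathcal L(w,v)=\sup_p\{p\cdot v-\mathcal H(w,p)\}.$$
Let $\nu_k^{w,p}$ be the law on $\mathcal X_k$ proportional to $e^{-p\cdot\nabla Q_k(w;x)}$. Writing $\nu[f]$ for a mean under $\nu$, we have
$$\partial_p\Lambda_k=-\nu_k^{w,p}[\nabla Q_k],\qquad \partial_w\Lambda_k=-\nu_k^{w,p}[\nabla^2Q_k]\,p.\tag{4}$$

The *action* of an absolutely continuous path $\varphi$ is $\int\mathcal L(\varphi,\dot\varphi)\,dt$. The *quasi-potential* $u(w)$ is the infimum of the action over paths in $\mathcal N$ from $w^\star$ to $w$, of any finite duration. Put $V=\min_{\partial\Omega}u$, and call the minimizers *gates*.

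**Assumption III.5 (Gates).** Every gate is a saddle point of $J$ with exactly one negative Hessian eigenvalue. Near the gate, $\Omega$ is one of the two sides of its local stable manifold.

An *escape route* is a solution $(\varphi,p):\mathbb R\to\overline\Omega\times\mathbb R^M$ of
$$\dot\varphi=\partial_p\mathcal H(\varphi,p),\qquad\dot p=-\partial_w\mathcal H(\varphi,p)\tag{5}$$
that has action $V$ and runs from $(w^\star,0)$ to $(z,0)$ for some gate $z$. To a route we attach the $K\times K$ matrix
$$S_{kl}=\int_{-\infty}^{\infty}\partial_w\Lambda_k(\varphi,p)\cdot\partial_p\Lambda_l(\varphi,p)\,dt.\tag{6}$$
Let $\mathcal S$ be the set of these matrices. It depends on the data, but not on $A$, $B$ or $\mu$.

**Lemma III.6 (Quasi-potential).** The function $u$ is Lipschitz on a compact neighborhood $\mathcal K$ of $\overline\Omega$. For each $w\in\mathcal K$ there is a vector $\hat p(w)$ such that, for $|h|\le c$,
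$$u(w+h)\le u(w)+\hat p(w)\cdot h+C|h|^2,\qquad\mathcal H(w,\hat p(w))\le0,\qquad|\hat p(w)|\le C|\nabla J(w)|.\tag{7}$$
Moreover, there is $\kappa>0$ such that, for $w\in\mathcal K$ and every critical point $z\in\mathcal K$,
$$u(w)\ge\kappa\big(J(w)-J(w^\star)\big),\qquad u(w)\ge V-C\,\mathrm{dist}(w,\partial\Omega)^2,\qquad|u(w)-u(z)|\le C|w-z|^2.\tag{8}$$
In particular, $V>0$.

*Proof.* See Appendix A. ∎

### C. Network performance analysis

Let $\bar w_n=\frac1K\sum_kw_{k,n}$ and $y_{k,n}=(w_{k,n}-\bar w_n)/\mu$. Recursion (2) becomes
$$\bar w_n=\bar w_{n-1}-\frac\mu K\sum_kg_{k,n},\qquad y_n=Ay_{n-1}-A_2\Pi g_n.\tag{9}$$
Cutting off the losses outside a neighborhood of $\overline{\mathcal N}$ changes neither $\tau$ nor $u$. We may thus assume that their first three derivatives are bounded. For a large constant $Y$, the set $\{|y|\le Y\}$ is then invariant. A *state* is a configuration with $|y|\le Y$ and with all agents in $\Omega$. We use the scales
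$$\ell=\log\frac1\mu,\qquad\beta=\frac{KB}\mu,\qquad\rho=\ell^2\sqrt\mu,\qquad n_1=\Big\lceil\frac{\ell^{10}}\mu\Big\rceil,\qquad N=\Big\lceil\frac{\ell^{11}}\mu\Big\rceil.$$
Let $\mathcal B$ be the set of states with $|\bar w-w^\star|\le\rho$. Under Assumption III.2, every run is in $\mathcal B$ after $O(\ell)$ iterations, without having escaped. It therefore suffices to start in $\mathcal B$.

Fix sufficiently small constants $\eta,r>0$, and define
$$\sigma=\min\{n:\ \mathrm{dist}(\bar w_n,\Omega^c)\le\sqrt\mu/\ell\ \text{ or }\ u(\bar w_n)\ge V+\eta\}.$$
Then $\sigma\le\tau$, and (8) gives $u(\bar w_\sigma)\ge V-C\mu$.

**Lemma III.7 (Deviation bounds).** The following hold for each strategy and all small $\mu$.

- (a) From any state, the run reaches $\mathcal B$ or escapes within $C\ell/\mu$ steps with probability at least $e^{-CB\ell^5}$. Also, $\mathbb P(\tau\le C\ell/\mu)\ge e^{-\beta V-CB\ell^5}$.
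- (b) From any state, the probability that $\sigma>n_1$ and $\mathcal B$ is not visited by time $n_1$ is at most $e^{-B\ell^6}$.
- (c) Fix $s>0$. From any state, the probability that $u(\bar w_n)\ge u(\bar w_0)+s$ for some $n\le\min(\tau,2N)$ is at most $e^{-\beta s/2}$.
- (d) Start in $\mathcal B$, and let $\mathcal R$ be the event that $\sigma$ occurs before any return to $\mathcal B$. Then $\mathbb P(\mathcal R)\le e^{-\beta V+CB\ell^5}$ and $\mathbb P(\mathcal R,\ \sigma>2n_1)\le e^{-\beta V-B\ell^6/2}$.
- (e) From a state with $u(\bar w_0)\le V+\eta/2$ and $\mathrm{dist}(\bar w_0,\partial\Omega)\le2\sqrt\mu/\ell$, we have $\mathbb P(\tau\le n_1)\ge e^{-o(B)}$.

*Proof.* See Appendix B. ∎

By (c), escape is exponentially unlikely over the horizon of (1). These bounds are the same for all strategies. The next lemma is the one that separates them. Define
$$E=\{|\bar w_n-w^\star|\le r\text{ for all }n\le n_1,\ \text{ and }\ \sigma\le N+4n_1\}.$$

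**Lemma III.8 (Comparison over one window).** The set $\mathcal S$ is nonempty and bounded. For any strategies $a,b$, started at any two states in $\mathcal B$,
$$\mathbb P_b(\tau\le N+5n_1)\ge\mathbb P_a(E)\exp\Big(B\Big[\inf_{S\in\mathcal S}\mathrm{Tr}\big((\Gamma_b-\Gamma_a)S\big)-o(1)\Big]\Big).$$

*Proof.* See Appendix C. ∎

**Theorem III.9 (Escape times of distributed algorithms).** Under Assumptions III.1–III.5, every strategy satisfies $\log\mathbb E\tau=KBV/\mu+O(B\ell^5)$. For any strategies $a,b$, as $\mu\to0$ and uniformly over all $B\ge1$,
$$\inf_{S\in\mathcal S}\mathrm{Tr}\big((\Gamma_b-\Gamma_a)S\big)-o(1)\ \le\ \frac1B\log\frac{\mathbb E\tau_a}{\mathbb E\tau_b}\ \le\ \sup_{S\in\mathcal S}\mathrm{Tr}\big((\Gamma_b-\Gamma_a)S\big)+o(1).\tag{10}$$
In particular, suppose that $\Delta_a=\mathrm{Tr}(\Gamma_aS)$ has the same value on all routes, as it does when the route is unique up to time shifts. Then
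$$\boxed{\ \mathbb E\tau_a=\mathbb E\tau_{cen}\,\exp\big(-B[\Delta_a+o(1)]\big).\ }\tag{11}$$

*Proof.* See Appendix D. ∎

For fixed $B$, including $B=1$, formula (11) gives the exact limit of the ratio. For $B\asymp\mu^{-\varkappa}$ with any $\varkappa>0$, it separates the strategies by a factor exponential in $\mu^{-\varkappa}$ whenever $\Delta_a\ne0$.

Informally, the formula arises as follows. During an escape, agent $k$ draws samples with frequencies close to $\nu_k^{\varphi,p}$. By (4) and (9), it then sits at an offset $\mu\sum_l\Gamma_{kl}\partial_p\Lambda_l$ from the centroid. The vector $\partial_w\Lambda_k$ measures how much this offset helps the escape, and (6) accumulates the effect along the route.

**Corollary III.10 (Escaping efficiency on the time scale of escape).** Fix $B$. For each strategy, $\tau_a/\mathbb E\tau_a$ converges in law to an exponential variable of mean one. Suppose also that $\Delta_a$ is the same on all routes, and that all gates have the same height $h_g=J(z)-J(w^\star)$. Then, for $t>0$ and $n=\lfloor t\,\mathbb E\tau_{cen}\rfloor$,
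$$\overline{\mathrm{ER}}_{n,a}\longrightarrow h_g\Big(1-\exp\big(-t\,e^{B\Delta_a}\big)\Big).\tag{12}$$

*Proof.* See Appendix E. ∎

## IV. Heterogeneity and the order of escape

**Corollary IV.1 (Role of the graph).** Suppose that the route is unique up to time shifts. Let $(\lambda_i,v_i)$, $2\le i\le K$, be orthonormal eigenpairs of $A$ on $\mathbf 1^\perp$. Then
$$\Delta_{con}=\sum_{i\ge2}\frac{v_i^{\mathsf T}Sv_i}{1-\lambda_i},\qquad\Delta_{dif}=\sum_{i\ge2}\frac{\lambda_i\,v_i^{\mathsf T}Sv_i}{1-\lambda_i},\qquad\frac1B\log\frac{\mathbb E\tau_{dif}}{\mathbb E\tau_{con}}\longrightarrow\mathrm{Tr}(\Pi S).$$
The last limit is the same for every graph. If all agents have the same loss and data, then $\Delta_{con}=\Delta_{dif}=0$.

*Proof.* Use (3), (11) and $\Gamma_{con}-\Gamma_{dif}=\Pi$. For identical agents, $S$ is a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$, and $\Gamma\mathbf 1=0$. ∎

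The coefficients $f_a(n)$ in (1) are squared norms, whereas $\Delta_a$ can have either sign. To see what decides the sign, take $Q_k(w;x)=J_k(w)+x\cdot w$, with a common data set of mean zero. Since $\Gamma_a\mathbf 1=0$, formulas (4) and (6) give
$$\Delta_a=\frac12\int p\cdot\nabla D_a(\varphi)\,dt,\qquad D_a(w)=\sum_{k,l}(\Gamma_a)_{kl}\nabla J_k(w)\cdot\nabla J_l(w).\tag{13}$$
Thus escape responds to the *change* of heterogeneity along the route, while (1) records its size at $w^\star$.

**Corollary IV.2 (Both orders occur).** Let $M=1$, $K=2$ and $\mathcal X_1=\mathcal X_2=\{-1,1\}$, and let $A$ have second eigenvalue $\lambda\in(0,1)$. For $\theta\ge-1/2$, put
$$Q_{1,2}(w;x)=-\tfrac12\cos w\pm f(w)+xw,\qquad f(w)=w+\theta(w-\sin w),$$
and start at $w^\star=0$. The local Hessians at $w^\star$ coincide. The coefficients in (1) do not depend on $\theta$, and $0<f_{dif}<f_{con}$. Nevertheless, (11) holds with
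$$\Delta_{con}=\frac{s_\theta}{1-\lambda},\qquad\Delta_{dif}=\frac{\lambda s_\theta}{1-\lambda},\qquad\operatorname{sign}s_\theta=\operatorname{sign}\theta.$$
For $\theta<0$, all small $\mu$ and all $B\ge1$, it follows that
$$\mathbb E\tau_{con}\ge e^{cB}\,\mathbb E\tau_{dif}\ge e^{2cB}\,\mathbb E\tau_{cen}.$$
For $\theta>0$, the same inequalities hold with $con$ and $cen$ exchanged.

*Proof.* The statements about (1) follow from $f'(0)=1$ and $f''(0)=0$. We have $\Omega=(-\pi,\pi)$, with gates $\pm\pi$. Assumption III.4 holds because $|J'|\le1/2$.

Here $\mathcal H=\log\cosh p-\frac12p\sin w$, and it vanishes along a route. The line $p=0$ is invariant under (5) and carries the gradient flow, so $p\ne0$ on a route. Hence $p$ is the unique nonzero root of $\mathcal H(\varphi,\cdot)$, and $p\sin\varphi>0$. There are thus two routes, which are mirror images. On both, (13) gives the stated values with
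$$s_\theta=2\theta\int p\,\sin\varphi\,f'(\varphi)\,dt.$$
Finally, $f'>0$ on $\Omega$. ∎

## V. Conclusion

The three strategies share the leading exponent of their escape times. The next term is $-B\,\mathrm{Tr}(\Gamma S)$ relative to the centralized method, at every batch size. Its sign is decided along the escape route and cannot be read from the short-term excess risk.

The analysis has limitations. The network is fixed as $\mu\to0$, and we give no rate for the $o(1)$ term. Assumption III.4 requires more samples than parameters, so overparameterized models are not covered. When equally cheap routes give different values of $\Delta_a$, we prove only (10).

## Appendix A. Proof for Lemma III.6: The quasi-potential

**1) Preliminaries.** Choose a compact neighborhood $\mathcal K\subset\mathcal N$ of $\overline\Omega$ with no critical points outside $\overline\Omega$. On $\mathcal K$, the norm $|\nabla J|$ is comparable to the distance to the finite set of critical points. All of these except $w^\star$ lie on $\partial\Omega$, which is invariant under the gradient flow.

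The function $\mathcal H$ is $C^2$, with $\mathcal H(w,0)=0$ and $\partial_p\mathcal H(w,0)=-\nabla J(w)$. Its Hessian in $p$ is an average of covariance matrices. Assumption III.4, applied to $\pm e$, makes this Hessian positive definite. The assumption also gives $\mathcal H\ge c|p|-C$. For $w\in\overline{\mathcal N}$ and $p,q$ in a bounded set, it follows that
$$c|p|^2\le\mathcal H(w,p)+p\cdot\nabla J(w)\le C|p|^2,\tag{14}$$
$$\mathcal L(w,v)\ge q\cdot v-\mathcal H(w,q)+c|p-q|^2\qquad\text{if }v=\partial_p\mathcal H(w,p).\tag{15}$$
By (14), for small $\kappa>0$,
$$\mathcal H(w,\kappa\nabla J)\le-\tfrac\kappa2|\nabla J|^2,\qquad\mathcal L(w,v)\ge\kappa\nabla J\cdot v+\tfrac\kappa2|\nabla J|^2.\tag{16}$$

The map $\partial_p\mathcal H(w,\cdot)$ is a diffeomorphism onto the interior of the convex hull of the vectors $-\frac1K\sum_k\nabla Q_k(w;x_k)$. Indeed, $\mathcal H(w,p)-p\cdot v$ is coercive for $v$ in that interior. On these pairs $(w,v)$, the function $\mathcal L$ is $C^2$.

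Call a velocity *tame* if it equals $\partial_p\mathcal H(w,p)$ with $|p|\le\bar P$. Choose $\bar P$ so large that $\mathcal H>0$ for $|p|\ge\bar P$ and all sufficiently small velocities are tame. Let $\mathcal V(w)$ be the convex hull of the tame velocities. The first two derivatives of $\mathcal L$ are bounded near the compact set $\{(w,v):w\in\overline{\mathcal N},\ v\in\mathcal V(w)\}$. Also, $\mathcal L(w,v)\le C|v+\nabla J(w)|^2$ for $v$ near $-\nabla J(w)$.

**2) Tame paths suffice.** Define $\tilde u$ like $u$, using only paths with tame velocities. Slow straight segments show that $\tilde u$ is locally Lipschitz.

Let $q$ be a supergradient of $\tilde u$ at $w$, so that $\tilde u(w+h)\le\tilde u(w)+q\cdot h+o(|h|)$. Fix $|p|\le\bar P$ and let $v=\partial_p\mathcal H(w,p)$. Arriving at $w$ along a short solution of $\dot\varphi=\partial_p\mathcal H(\varphi,p)$ shows that $q\cdot v\le\mathcal L(w,v)$. Equivalently,
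$$\mathcal H(w,p)\le(p-q)\cdot v.$$
If $|q|>\bar P$, take $p=\bar Pq/|q|$. Convexity gives $p\cdot v\ge\mathcal H(w,p)>0$, so the right-hand side is negative, a contradiction. Hence $|q|\le\bar P$, and $p=q$ gives $\mathcal H(w,q)\le0$.

In particular, $\mathcal H(w,\nabla\tilde u)\le0$ almost everywhere. By convexity, mollifications of $\tilde u$ satisfy this inequality up to a locally uniform $o(1)$. Fenchel's inequality then shows that the action of any path is at least the increment of $\tilde u$. Thus $u=\tilde u$.

**3) Proof of (7).** Take a tame path to $w\in\mathcal K$ with action at most $u(w)+\epsilon$. By first resting at $w^\star$, we may assume that its duration exceeds a small constant $t_0$. On the last interval of length $t_0$, add a displacement growing linearly from $0$ to $h$. Speeds are bounded, so the path remains in $\mathcal N$. Taylor expansion gives
$$u(w+h)\le u(w)+\epsilon+q_\epsilon\cdot h+C|h|^2,$$
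with $q_\epsilon$ bounded. Let $\hat p(w)$ be a limit point of $q_\epsilon$. It is a supergradient, so $\mathcal H(w,\hat p)\le0$. Now (14) gives $|\hat p|\le C|\nabla J|$.

**4) Proof of (8).** The first bound follows from (16). The others need proof only at small distances. Let $z'$ be a nearest boundary point to $w$, and let $z'(t)$ be its flow line. The path $z'(t)+(1-t)(w-z')$, $0\le t\le1$, ends on $\partial\Omega$ and has action $O(|w-z'|^2)$. This gives the second bound. For the third, join $w$ and $z$ in either direction by a segment of unit duration. ∎

## Appendix B. Proof for Lemma III.7: Deviation bounds

Around the gates, choose disjoint small balls in $\mathcal K$, with union $U$. On $U$, write $\Omega=\{\psi>0\}$, where $\psi$ is $C^2$ and $\nabla\psi\ne0$. The $C^1$ function $-\nabla\psi\cdot\nabla J$ vanishes on $\{\psi=0\}$. Its gradient at a gate is a positive multiple of $\nabla\psi$. After shrinking the balls,
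$$-\nabla\psi\cdot\nabla J=\vartheta\psi,\qquad c\le\vartheta\le C\quad\text{on }U.\tag{17}$$
Let $U'$ be the union of the concentric open balls of half the radius. We take $\eta$ so small that $\partial\Omega\cap\{u\le V+2\eta\}\subset U'$.

**1) Time spent near critical points.** Put $F=u-\kappa J$. The *defect* of a path in $\mathcal K$ is
$$\mathcal D=\sup_{t_1\le t_2}\Big\{\frac\kappa2\int_{t_1}^{t_2}|\nabla J(\varphi)|^2dt-F(\varphi(t_2))+F(\varphi(t_1))\Big\}\ge0.$$
The defect $\mathcal D_n$ of $\bar w_0,\dots,\bar w_n$ is defined in the same way, with left Riemann sums of step $\mu$.

The set $\{|\nabla J|\le s\}$ is covered by balls of radius $Cs$ around the critical points. By (8), $F$ oscillates by at most $Cs^2$ on each ball. Using the first and last visits to each ball, we obtain
$$\int|\nabla J|^2\,1\{|\nabla J|\le s\}\le C(s^2+\mathcal D).$$
Summing over dyadic scales gives, for both paths and runs,
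$$\int1\{|\nabla J|>s\}\le C\log\Big(2+\frac1s\Big)+\frac{C\mathcal D}{s^2},\qquad\int|\nabla J|\,1\{s_0<|\nabla J|\le s\}\le Cs+\frac{C\mathcal D}{s_0}.\tag{18}$$

Suppose that the action of a path exceeds the increment of $u$ by at most $\epsilon$. The same is then true on each subarc, so (16) gives $\mathcal D\le\epsilon$. For gradient flow lines, (18) holds with $\mathcal D=0$, by the same argument with $-\kappa J/2$ in place of $F$.

**2) An exponential inequality, and proof of (c).** For a bounded predictable vector $q$,
$$\log\mathbb E\big[e^{\beta q\cdot(\bar w_n-\bar w_{n-1})}\mid\text{past}\big]=B\sum_k\Lambda_k(w_{k,n-1},q)=KB\big[\mathcal H(\bar w_{n-1},q)+O(\mu|q|)\big].\tag{19}$$
Let $\varsigma\le\min(\tau,n)$ be a stopping time, and fix $0\le i\le j\le n$. Apply (19) with $q=\kappa\nabla J$ at steps $i+1,\dots,j$, and with $q=\hat p$ at the other steps, stopping at $\varsigma$. Use (16) and Taylor's formula for the first kind of step, and (7) for the second. Each step contributes an error of at most $CB\mu$ to the exponent. Summing over $(i,j)$ gives
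$$\mathbb E\exp\big(\beta[u(\bar w_\varsigma)-u(\bar w_0)+\mathcal D_\varsigma]\big)\le(n+1)^2e^{CB\mu n}.\tag{20}$$
Markov's inequality proves (c).

**3) Proof of (a).** Let $\varphi$ be a tame path within distance $C\rho$ of $\overline\Omega$. Suppose that it has duration $O(\ell)$ and action $\mathcal I=O(1)$, and that $|\varphi(0)-\bar w_0|=O(\mu)$. We claim that
$$\mathbb P\big(|\bar w_n-\varphi(\mu n)|\le\rho/2\text{ throughout}\big)\ge e^{-\beta\mathcal I-CB\ell^5}.\tag{21}$$

Let $v_n$ be the mean velocity of $\varphi$ during step $n$. While the run is in the tube, sample from $\nu_k^{\bar w_{n-1},q_n}$, where $q_n=\partial_v\mathcal L(\bar w_{n-1},v_n)$. Under this law, the stopped deviation is a martingale with increments $O(\mu)$, plus a term $O(\mu\ell)$. By Azuma's inequality, the tube is left with probability at most $Ce^{-c\ell^3}\le\mu$.

The relative entropy of this law is $KB\,\mathbb E\sum_n\mathcal L(\bar w_{n-1},v_n)$, summed over steps that start in the tube. Expand in the first argument around $\varphi(\mu(n-1))$. The linear term has mean $O(\mu\ell)$, and the quadratic term is $O(\rho^2)$. Jensen's inequality in $v$ then bounds the entropy by $\beta\mathcal I+CB\ell^5$. The inequality
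$$\mathbb P'(T)\log\frac1{\mathbb P(T)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2,$$
valid for any event $T$, proves (21).

We next shorten paths. A path satisfying (18) with $\mathcal D\le\mu$ spends time $O(\ell)$ outside the balls of radius $\sqrt\mu$ around the critical points. For each ball in turn, replace the part between the first and last visits by a segment of unit duration. The new path has duration $O(\ell)$, and its action has increased by $O(\mu)$.

For the first claim of (a), shorten the flow line from $w_{1,0}$ to the ball around $w^\star$, and use (21).

For the second claim, we may now start in $\mathcal B$. Take a tame path from $w^\star$ with action at most $V+\mu$, ending at its first point on $\partial\Omega$. Continue along the flow until it is within $\sqrt\mu$ of its limit $z$. Since $u(z)\le V+\mu$ and there are finitely many critical points, $z$ is a gate for small $\mu$. Shorten this path. Prepend a unit-time segment from $\bar w_0$, and append one to $z-2\rho\nabla\psi(z)/|\nabla\psi(z)|$. The action is at most $V+C\rho^2$, and a run in the tube of (21) escapes.

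**4) Proof of (b).** Let $\chi\ge0$ be smooth, supported in $U$, and equal to $1$ on $U'$. Set
$$\Phi=G_0\log\big(J-J(w^\star)\big)-\chi\log(\psi+\rho).$$
By (17),
$$\nabla\Phi\cdot\nabla J=\frac{G_0|\nabla J|^2}{J-J(w^\star)}+\frac{\chi\vartheta\psi}{\psi+\rho}-\log(\psi+\rho)\,\nabla\chi\cdot\nabla J.$$
Consider the centroid before $\sigma$, with the run outside $\mathcal B$. On $U'$, the last term vanishes and the middle term is at least $c\ell^{-3}$. Outside $U'$, the distance to $\partial\Omega$ is bounded below. There the last term is bounded, and the first is at least $cG_0$. For large $G_0$, we get $\nabla\Phi\cdot\nabla J\ge c\ell^{-3}$ in both cases.

Within $O(\mu)$ of these points, $|\Phi|\le C\ell$, $|\nabla\Phi|\le C/\rho$ and $|\nabla^2\Phi|\le C/\rho^2$. Taking $q=\mu\nabla\Phi/K$ in (19) gives
$$\log\mathbb E\big[e^{B(\Phi(\bar w_n)-\Phi(\bar w_{n-1}))}\mid\text{past}\big]\le B\mu(-c\ell^{-3}+C\ell^{-4}).$$
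The probability in (b) is therefore at most $e^{CB\ell-cB\ell^7}$.

**5) Proof of (d).** Let $\sigma_1$ be the earlier of $\sigma$ and the first time that the centroid is within $\rho$ of a critical point other than $w^\star$. Suppose that $\sigma_1=n$ and that there has been no return to $\mathcal B$. By (8) and (18),
$$u(\bar w_n)-u(\bar w_0)\ge V-C\rho^2,\qquad\mathcal D_n\ge\rho^2(c\mu n-C\ell).$$
Since $\beta\rho^2=KB\ell^4$, inequality (20) bounds the probability of this event by
$$(n+1)^2e^{-\beta V+CB\ell^5-B\mu n}.$$
Summing over $n$ gives the first claim. For the second, sum directly over $n>n_1$, and apply (b) at time $\sigma_1$ when $n\le n_1$.

**6) Proof of (e).** Put $X_n=\psi(\bar w_n)$ and $s=\sqrt{\mu/\ell}$. Stop when the run escapes, when $X_n\ge s$, when $u(\bar w_n)\ge V+\eta$, or at time $n_1$. By the choice of $\eta$, the centroid remains in $U$ until then. For a suitable $s_0=C\sqrt\mu/\ell$, we have $X_0\le s_0$ and $X_n\ge-s_0$ throughout.

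Take $q=-G_1s\nabla\psi$. By (14) and (17), $\mathcal H(\bar w_n,q)\ge(cG_1^2-CG_1)s^2\ge2s^2$ for a large constant $G_1$. Put $\gamma=\beta G_1s$. The errors from (19) and from expanding $\psi$ are $O(B\mu s)=o(Bs^2)$. Hence $\exp(-\gamma X_n-nBs^2)$ is a submartingale until stopping.

Let $\pi_0$ be the probability of stopping by escape. Optional stopping, (c) and $n_1s^2\ge\ell^9$ give
$$e^{-\gamma s_0}\le\pi_0e^{\gamma s_0}+(1-\pi_0)e^{-\gamma s}+2e^{\gamma s_0-B\ell^9}.$$
Using the concavity of $1-e^{-x}$ and $\gamma s\ge c/\ell$, we obtain
$$\pi_0\ge e^{-2\gamma s_0}\frac{s-s_0}{s+s_0}-C\ell e^{-B\ell^9}.$$
Since $\gamma s_0=O(B\ell^{-3/2})$ and $s_0/s=O(\ell^{-1/2})$, this is $e^{-o(B)}$. ∎

## Appendix C. Proof for Lemma III.8: Comparison over one window

A route has defect zero and satisfies $\mathcal H=0$. By (14) and (18), $\int|p|\le C\int|\nabla J(\varphi)|\le C$. Together with (4), this shows that (6) converges and that $\mathcal S$ is bounded. Step 4 below produces a route.

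Unprimed variables refer to strategy $a$, and primed variables to $b$. We take $r$ so small that the closed ball of radius $r$ around $w^\star$ lies in $\Omega\cap\{u<V/2\}$. Parts (a) and (c) of Lemma III.7, with (8), give
$$\mathbb P(E)\ge e^{-\beta V-CB\ell^5}.\tag{22}$$

### Step 1. Coupling by replacement of samples

Put
$$p_n=\hat p(\bar w_n),\qquad\nu_{k,n}=\nu_k^{\bar w_{n-1},p_{n-1}},\qquad\delta_n=(\bar w'_n-\bar w_n)/\mu,\qquad n_0=\lfloor n_1/2\rfloor.$$
Each $\nu_{k,n}$ gives mass at least $c$ to every sample. Call step $n$ *active* if
$$n_0<n\le\min(\sigma,N+4n_1)\qquad\text{and}\qquad\sum_{j=n_0}^{n-1}\mu|\delta_j|^2\le\mu^{-1/4}.\tag{23}$$
The active steps form an interval, and activity is predictable.

At an inactive step, both runs use the same samples. At an active step, let $x^*_{k,n}$ maximize $\delta_{n-1}\cdot\nabla Q_k(\bar w_{n-1};\cdot)$, and put
$$\alpha_n=G\mu|\delta_{n-1}|\le G\mu^{3/8}.$$
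The constant $G$ is chosen in Step 3. For each sample $x$ of agent $k$, the second run independently receives $x'=x^*_{k,n}$ with probability $\alpha_n$, and $x'=x$ otherwise. Give this pair the weight
$$\omega=\frac{\nu_{k,n}(x)}{(1-\alpha_n)\nu_{k,n}(x')+\alpha_n1\{x'=x^*_{k,n}\}}.$$
Since $x$ is uniform, $\mathbb E[\omega\,1\{x'=\xi\}\mid\text{past}]=1/|\mathcal X_k|$ for every $\xi\in\mathcal X_k$. Let $Z$ be the product of all the weights. Under the law with density $Z$, the second run therefore receives independent uniform samples.

Let $\mathcal G$ be the event that all steps in $(n_0,\sigma]$ are active and $|\delta_\sigma|\le\mu^{-1/4}$. Suppose that $E\cap\mathcal G$ occurs and $u(\bar w_\sigma)\le V+\mu^{2/5}$. At time $\sigma$, the second run has then either escaped or satisfies the hypothesis of Lemma III.7(e). Writing $\mathbb Q=\mathbb P(\cdot\mid E)$, we obtain
$$\mathbb P_b(\tau\le N+5n_1)\ge e^{-o(B)}\,\mathbb P(E)\,\mathbb E_{\mathbb Q}\big[Z\,1_{\mathcal G}\,1\{u(\bar w_\sigma)\le V+\mu^{2/5}\}\big].\tag{24}$$
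The event $E$ depends only on the sample sequence $\mathbf x$ of the first run. Conditioning on it does not affect the independent randomness used for replacements.

### Step 2. Typical samples under the conditioned law

Let $\mathrm{KL}_n$ be the relative entropy of the conditional $\mathbb Q$-law of the $n$th batch with respect to $\bigotimes_k\nu_{k,n}^{\otimes B}$. Define
$$\mathcal A=\sum_{n\le\sigma}\mu\Big[-p_{n-1}\cdot\frac1{KB}\sum_{k,i}\nabla Q_k(\bar w_{n-1};x^i_{k,n})-\mathcal H(\bar w_{n-1},p_{n-1})\Big].$$
Then $\beta\mathcal A$ is the log-likelihood ratio of the tilted samples against uniform samples. The chain rule for entropy and (22) give
$$\mathbb E_{\mathbb Q}\mathcal A+\frac1\beta\,\mathbb E_{\mathbb Q}\sum_{n\le\sigma}\mathrm{KL}_n=-\frac1\beta\log\mathbb P(E)\le V+C\mu\ell^5.$$
On the other hand, (7) gives the pathwise bound
$$\mathcal A\ge u(\bar w_\sigma)-C\mu\ell^{11}\ge V-C\mu\ell^{11}.$$
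With $\varepsilon=\mu\ell^{12}$, it follows that
$$\mathbb E_{\mathbb Q}|\mathcal A-V|\le\varepsilon,\qquad\mathbb E_{\mathbb Q}\sum_{n\le\sigma}\mathrm{KL}_n\le\beta\varepsilon.\tag{25}$$

Let $\hat\nu_{k,n}$ be the empirical law of the $n$th batch of agent $k$. For predictable functions $f_n$ on $\mathcal X_k$,
$$\mathbb E_{\mathbb Q}\max_{m\le\sigma}\Big|\sum_{n\le m}\mu(\hat\nu_{k,n}-\nu_{k,n})[f_n]\Big|\le C\sqrt\varepsilon\,\Big(\mathbb E_{\mathbb Q}\sum_{n\le\sigma}\mu\|f_n\|_\infty^2\Big)^{1/2}.\tag{26}$$
Indeed, superadditivity of relative entropy and Pinsker's inequality bound the conditional mean of $(\hat\nu_{k,n}-\nu_{k,n})[f_n]$ by $C\|f_n\|_\infty\sqrt{\mathrm{KL}_n/B}$. Apply Cauchy–Schwarz and (25) to these means, and Doob's inequality to the remaining martingale.

Next define
$$\zeta_n=\frac1{KB}\sum_{k,i}\big[\nabla Q_k(\bar w_{n-1};x'^{\,i}_{k,n})-\nabla Q_k(\bar w_{n-1};x^i_{k,n})\big].$$
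Let $\phi_{k,n}=1\{\cdot=x^*_{k,n}\}/\nu_{k,n}(x^*_{k,n})-1$. This function is bounded and has $\nu_{k,n}$-mean zero. The definition of $\omega$ gives
$$\frac{\log Z}{KB}=\sum_{n\text{ active}}p_{n-1}\cdot\zeta_n+R_1,\qquad R_1=-\frac1{KB}\sum_{n\text{ active}}\sum_{k,i}\log\big(1+\alpha_n\phi_{k,n}(x'^{\,i}_{k,n})\big).\tag{27}$$
Each logarithm differs from $\alpha_n\phi_{k,n}(x^i_{k,n})$ by $O(\alpha_n^2)$ in conditional $L^1$ norm. Thus (23) and (26) give
$$\mathbb E_{\mathbb Q}|R_1|\le C\sqrt\varepsilon\,\mu^{-1/8}+C\mu^{3/4}\le\mu^{1/3}.$$

Put $H_{k,n}=\nu_{k,n}[\nabla^2Q_k(\bar w_{n-1};\cdot)]$. At active steps, Taylor expansion of (9) gives
$$\delta_n-\delta_{n-1}=-\zeta_n-\frac\mu K\sum_kH_{k,n}\big(\delta_{n-1}+y'_{k,n-1}-y_{k,n-1}\big)+e_n.\tag{28}$$
Here $e_n$ has two parts. One comes from replacing $\hat\nu_{k,n}$ by $\nu_{k,n}$ in the Hessian term. The other has conditional $L^1$ norm $O(\mu^2(1+|\delta_{n-1}|)^2)$. Let $R_2$ be the largest norm of a partial sum of the $e_n$. By (23) and (26) again, $\mathbb E_{\mathbb Q}R_2\le\mu^{1/3}$.

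Let $v_n=\partial_p\mathcal H(\bar w_n,p_n)$. Call $\mathbf x\in E$ *typical* if it satisfies the following conditions.

- (T1) Both $u(\bar w_\sigma)$ and $\sum_{n<\sigma}\mu\mathcal L(\bar w_n,v_n)$ are at most $V+\mu^{2/5}$.
- (T2) $\mathcal D_\sigma\le\varepsilon$.
- (T3) $\big|\sum_{i<n\le j}\mu(\hat\nu_{k,n}-\nu_{k,n})(x)\big|\le\mu^{2/5}$ for all $k$, $x$ and $i\le j\le\sigma$.
- (T4) $\mathbb E[\,|R_1|+R_2\mid\mathbf x]\le\mu^{1/4}$.

Each condition has $\mathbb Q$-probability $1-o(1)$. For (T1), use (25), and note that the sum differs from $\mathcal A$ by terms covered by (26). For (T2), inequalities (20) and (22) bound the failure probability by $e^{CB\ell^{11}-\beta\varepsilon}$. The last two conditions follow from Markov's inequality.

### Step 3. The gap between the runs stays bounded

Fix a typical $\mathbf x$. In this step, expectations are over the replacements only. We use blocks of $\lceil\mu^{-2/3}\rceil$ steps, of duration $h\sim\mu^{1/3}$. By (T3), the block averages of $\hat\nu_{k,n}$ and $\nu_{k,n}$ differ by $o(1)$.

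Up to time $n_0$ there are no replacements, and $|\bar w_n-w^\star|\le r$ and $|p_n|\le Cr$. As long as $\mu|\delta|\le C\rho$, one block maps $\delta$ to
$$\big(I-h[\nabla^2J(w^\star)+O(r)+o(1)]\big)\delta+O(h).$$
For small $r$, its norm is at most $(1-ch)|\delta|+Ch$. Since $|\delta_0|\le2\rho/\mu$ and $\mu n_0\sim\ell^{10}/2$, induction gives $|\delta_{n_0}|\le C$.

Now take a block that starts at a time $m$ such that step $m+1$ is active. For an upper bound, continue the replacements through the whole block. This is possible because $\delta$ has bounded increments, so $|\delta|\le C\mu^{-2/3}$ and $\alpha_n<1$ in the block. We have $\delta_n-\delta_{n-1}=-\zeta_n+O(\mu(1+|\delta_{n-1}|))$ and $\mathbb E[|\zeta_n|^2\mid\text{past}]\le C\alpha_n$. Hence
$$\mathbb E[|\delta_n|^2\mid\text{past}]\le(1+C_1\mu)|\delta_{n-1}|^2-2G\mu\,\Psi_n(\bar w_{n-1},\delta_{n-1})+C_G\mu,\tag{29}$$
where $C_1$ does not depend on $G$, and
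$$\Psi_n(w,\delta)=\frac{|\delta|}K\sum_k\Big(\max_x\delta\cdot\nabla Q_k(w;x)-\hat\nu_{k,n}[\delta\cdot\nabla Q_k(w;\cdot)]\Big)\ge0.$$
Every sample has average frequency at least $c$ in a full block. By Assumption III.4, the block average of $\Psi_n(\bar w_m,\delta_m)$ is therefore at least $c_1|\delta_m|^2$, with $c_1$ independent of $G$.

It remains to bound the cost of freezing the arguments of $\Psi_n$. Conditionally on time $m$, inequality (29) gives $\mathbb E|\delta_n|^2\le C(1+|\delta_m|^2)$ within the block. Splitting the increments into drift and martingale parts then gives
$$\mathbb E|\delta_n-\delta_m|^2\le C_Gh(1+|\delta_m|^2).$$
Also,
$$|\Psi_n(w,\delta)-\Psi_n(\tilde w,\tilde\delta)|\le C(|\delta|+|\tilde\delta|)|\delta-\tilde\delta|+C|\tilde\delta|^2|w-\tilde w|.$$
Freezing thus costs at most $C_Gh^{3/2}(1+|\delta_m|^2)$ over the block.

Choose $2Gc_1\ge C_1+2$. The conditional second moment at the end of a full block is then at most $(1-h)|\delta_m|^2+Ch$. Iterating, and using the within-block bound for intermediate times, we obtain
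$$\mathbb E\big[|\delta_n|^2\,1\{n\text{ active}\}\mid\mathbf x\big]\le C.$$
By (23) and Markov's inequality, $\mathbb P(\mathcal G\mid\mathbf x)\ge1-C\ell^{11}\mu^{1/4}$.

Write $\langle\cdot\rangle=\mathbb E[\cdot\mid\mathbf x,\mathcal G]$. For $n_0<n\le\sigma$, it follows that
$$\langle|\delta_n|\rangle\le C,\qquad\langle|\zeta_n|\rangle\le C\mu,\qquad\langle|g'_n-g_n|\rangle\le C\mu.\tag{30}$$
Jensen's inequality, (27) and (T4) give
$$\frac1B\log\mathbb E[Z1_{\mathcal G}\mid\mathbf x]\ge\Sigma(\mathbf x)-o(1),\qquad\Sigma(\mathbf x)=K\sum_{n_0<n\le\sigma}p_{n-1}\cdot\langle\zeta_n\rangle.$$

By (24), it now suffices to prove the following claim. Take any sequence $\mu\to0$, with arbitrary batch sizes, starting states in $\mathcal B$ and typical $\mathbf x$. Then, along a subsequence, $\Sigma(\mathbf x)\to\mathrm{Tr}((\Gamma_b-\Gamma_a)S)$ for some $S\in\mathcal S$. Since the batch sizes are arbitrary, the claim also gives uniformity in $B$.

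### Step 4. Typical runs converge to a route

Let $n_*$ be the first time that $u(\bar w_n)\ge V/2$. Then $n_1<n_*\le\sigma$, so $\mu(n_*-n_0)\to\infty$. View $\bar w_n,p_n,v_n$ as step functions $\varphi^\mu,p^\mu,v^\mu$ of $t=\mu(n-n_*)$.

Along a subsequence, $\mu(\sigma-n_*)$ tends to some $t_+\le\infty$, and $\varphi^\mu$ converges locally uniformly to a Lipschitz path $\varphi$ in $\overline\Omega$. By (T3), (4) and summation by parts,
$$g_{k,n}+\partial_p\Lambda_k(\bar w_{n-1},p_{n-1})\rightharpoonup0\tag{31}$$
weakly on bounded time intervals. Hence $v^\mu\rightharpoonup\dot\varphi$. It follows that $\dot\varphi\in\mathcal V(\varphi)$ and, by (7), that $|\dot\varphi|\le C|\nabla J(\varphi)|$ almost everywhere.

The point $\varphi(0)$ is not critical, since $u(\varphi(0))=V/2$. By Gronwall's inequality, $\varphi$ cannot reach a critical point in finite time. If $t_+$ were finite, (T1) would make $\varphi(t_+)$ a gate. Thus $t_+=\infty$.

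By (T2), $\varphi$ has defect zero, so $\int|\nabla J(\varphi)|^2<\infty$. Being Lipschitz, it converges to critical points at both ends. These points are distinct, because $F$ strictly increases between them. Since $u(\varphi(t))\le V/2$ for $t\le0$, the first is $w^\star$. The second, $z$, lies on $\partial\Omega$.

Put $p=\partial_v\mathcal L(\varphi,\dot\varphi)$, which is bounded. Apply (15) to $v^\mu$, with $q=p(t)$ on $[-t_0,t_0]$ and $q=0$ elsewhere. By (T1),
$$c\limsup\Big(\int_{|t|\le t_0}|p^\mu-p|^2+\int_{|t|>t_0}|p^\mu|^2\Big)\le V-\int_{-t_0}^{t_0}\mathcal L(\varphi,\dot\varphi)\,dt.\tag{32}$$
The last integral is at least $u(\varphi(t_0))-u(\varphi(-t_0))$, which tends to $u(z)\ge V$. Consequently, $\varphi$ has action $V$, the point $z$ is a gate, and the right-hand side of (32) tends to zero as $t_0\to\infty$. In particular, $p^\mu\to p$ in $L^2_{\rm loc}$.

The action of $\varphi$ equals the increment of $u$, so $\varphi$ minimizes the action on every bounded interval. The Euler–Lagrange equation gives (5). Finally, $|p|\le C|\nabla J(\varphi)|$ tends to zero at both ends. Thus $(\varphi,p)$ is a route. Let $S$ be its matrix.

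### Step 5. Evaluation of the weight

We first discard the times $|t|>t_0$. By (30), their contribution to $\Sigma(\mathbf x)$ is at most $C\int_{|t|>t_0}|p^\mu|$ in absolute value. Fix $s>0$, and use (18) and (T2) with $s_0=\sqrt\varepsilon$. The times with $|\nabla J|\le s$ contribute at most $Cs+C\sqrt\varepsilon\,\ell^{11}$. The other times have total length at most $C\log(2+1/s)$, so Cauchy–Schwarz and (32) control their contribution. The total vanishes when we let $\mu\to0$, then $t_0\to\infty$, and then $s\to0$.

On $[-t_0,t_0]$, the bound (30) and the $L^2$ convergence allow us to replace $p_{n-1}$ by the $C^1$ function $p(t)$. Take $\langle\cdot\rangle$ in (28) and sum by parts. By (T4), this part of $\Sigma(\mathbf x)$ equals
$$\int_{-t_0}^{t_0}\Big(K\dot p-\sum_kH_{k,n}p\Big)\cdot\langle\delta\rangle\,dt-\sum_k\int_{-t_0}^{t_0}H_{k,n}p\cdot\big(\langle y'_k\rangle-y_k\big)\,dt+O\big(|p(t_0)|+|p(-t_0)|\big)+o(1).\tag{33}$$
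By (4), $-H_{k,n}p\to\partial_w\Lambda_k(\varphi,p)$ in $L^2$. The first integral therefore tends to zero, by (5) and the boundedness of $\langle\delta\rangle$.

For the second, summing (9) gives
$$\sum_{i<n\le j}\mu\,y_{n-1}=-\Gamma_a\sum_{i<n\le j}\mu\,g_n+O(\mu).$$
The same relation holds for the primed run with $\Gamma_b$. By (30) and (31),
$$\langle y'_k\rangle-y_k\ \rightharpoonup\ \sum_l(\Gamma_b-\Gamma_a)_{kl}\,\partial_p\Lambda_l(\varphi,p).$$
Insert this into (33) and let $t_0\to\infty$. Since the matrices $\Gamma$ are symmetric, we obtain $\Sigma(\mathbf x)\to\mathrm{Tr}((\Gamma_b-\Gamma_a)S)$. ∎

## Appendix D. Proof for Theorem III.9

Define
$$q_a^+=\sup_{\mathcal B}\mathbb P_a(E),\qquad q_b^-=\inf_{\mathcal B}\mathbb P_b(\tau\le N+5n_1).$$
We show that, uniformly over starting states in $\mathcal B$,
$$\mathbb E\tau_b\le(1+o(1))\frac N{q_b^-},\qquad\mathbb E\tau_a\ge(1-o(1))\frac N{q_a^+}.\tag{34}$$
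Letters (a)–(e) refer to Lemma III.7.

**Upper bound.** By (a), from any state, the mean time to reach $\mathcal B$ or escape is at most $e^{CB\ell^5}$. Also by (a), $\mathbb E\tau\le e^{\beta V+CB\ell^5}$.

Start in $\mathcal B$, run $N+5n_1$ steps, and then wait until the run is in $\mathcal B$ or has escaped. By (b) and (c), the wait exceeds $n_1$ with probability at most $2e^{-B\ell^6}$. Its mean is therefore at most $n_1+1$. For $T=\sup_{\mathcal B}\mathbb E\tau_b<\infty$, the Markov property gives
$$T\le N+6n_1+1+(1-q_b^-)T.$$
Since $n_1=o(N)$, this is the first bound in (34).

**Lower bound.** Let $m$ be the last visit to $\mathcal B$ before $\sigma$. By (c), $\mathbb P(\sigma\le N)=o(1)$. Summing (d) over the possible values of $m$ gives
$$\mathbb P(\sigma-m>2n_1)\le\mathbb E\sigma\cdot e^{-\beta V-B\ell^6/2}.\tag{35}$$

For $j\ge1$, put $t_j=jN-4n_1$. Call $j$ *calm* if the first visit to $\mathcal B$ at or after $t_j$ occurs within $n_1$ steps, and the centroid then stays within $r$ of $w^\star$ for $n_1$ steps. This is decided by time $t_j+2n_1$. By (b) and (c),
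$$\mathbb P(j\text{ is not calm},\ \sigma>t_j+2n_1)\le2e^{-B\ell^6}\,\mathbb P(\sigma>t_j).$$

Suppose that $jN<\sigma\le(j+1)N$ and $\sigma-m\le2n_1$. If $j$ is calm, then $E$ occurs for the run restarted at that first visit. This case has probability at most $q_a^+\,\mathbb P(\sigma>t_j)$. If $j$ is not calm, note that $m>t_j+2n_1$. By (d) and the Markov property, this case has probability at most
$$2e^{-B\ell^6}\,\mathbb P(\sigma>t_j)\cdot2Ne^{-\beta V+CB\ell^5}.$$
By (22), this is $o(q_a^+)\,\mathbb P(\sigma>t_j)$, and the right-hand side of (35) is $o(q_a^+/N)\,\mathbb E\sigma$. Since $\sum_{j\ge1}\mathbb P(\sigma>t_j)\le(\mathbb E\sigma+4n_1)/N$, adding all cases gives
$$1-o(1)\le(1+o(1))\,\frac{q_a^+}N\,(\mathbb E\sigma+4n_1).$$
As $\sigma\le\tau$, the second bound in (34) follows.

Lemma III.8 and (34) give the left inequality of (10). Exchanging $a$ and $b$ gives the right one. Finally, (d) gives $q_a^+\le2Ne^{-\beta V+CB\ell^5}$. Together with (34) and the bound from (a), this proves $\log\mathbb E\tau=\beta V+O(B\ell^5)$. ∎

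## Appendix E. Proof for Corollary III.10

Fix $B$ and a strategy, and let $T=\mathbb E\tau$. By Lemma III.8 and (34) with $a=b$, the mean escape time from every state in $\mathcal B$ is $(1+o(1))T$. From any state, the mean time to reach $\mathcal B$ or escape is $o(T)$. The mean escape time from any state is thus at most $2T$. Hence $\tau/T$ has uniformly exponential tails.

Let $X$ be a subsequential limit in law of $\tau/T$, so that $\mathbb EX=1$. Let $\varsigma$ be the first time at or after $\lfloor tT\rfloor$ at which the run is in $\mathcal B$ or has escaped. Then $\varsigma/T\to t$ in $L^1$, and
$$\mathbb E(\tau-\varsigma)^+=(1+o(1))\,T\,\mathbb P(\tau>\varsigma).$$
Therefore $\mathbb E(X-t)^+=\mathbb P(X>t)$ at all continuity points. The left-hand side has derivative $-\mathbb P(X>t)$ almost everywhere and equals $1$ at $t=0$. It follows that $\mathbb P(X>t)=e^{-t}$.

We next locate the exit point. Decompose at the last visit to $\mathcal B$, and use (35) and (c). This gives
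$$\mathbb P\big(u(\bar w_\sigma)>V+\eta/2\big)\le T\,e^{-\beta V-B\ell^6/2}+T\sup_{\mathcal B}\mathbb P\big(\sigma\le2n_1,\ u(\bar w_\sigma)>V+\eta/2\big).$$
By (20), the supremum is at most $e^{-\beta(V+\eta/4)}$. Since $T\le e^{\beta V+CB\ell^5}$, the right-hand side tends to zero. By (e) and (c), with probability $1-o(1)$ we then have $\tau\le\sigma+n_1$ and $u(\bar w_\tau)\le V+\eta$. The constant $\eta$ can be arbitrarily small, so the distance from $\bar w_\tau$ to the set of gates tends to zero in probability.

Now let $n=\lfloor t\,\mathbb E\tau_{cen}\rfloor$. By (11), $n/T\to te^{B\Delta_a}$. The limit law is continuous and $n_1=o(T)$, so $\mathbb P(\sigma\le n<\tau)\to0$. Applying (b) at time $n-n_1$, followed by (c), gives
$$\mathbb P(\sigma>n,\ |\bar w_n-w^\star|>r)\to0$$
for every small $r$. The stopped excess risk is bounded. We have shown that it differs from $h_g1\{\tau\le n\}$ by a term that tends to zero in probability. Taking expectations proves (12). ∎
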